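# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR A DISCONTINUITY POINT ESTIMATOR IN ORDINARY SMOOTH DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short, self-contained proof of the limit theorem of Delaigle and Gijbels (2006) for their kernel estimator of a boundary or discontinuity point of a density observed with measurement error. The setting is theirs: a known ordinary smooth error of order $\beta$, a density that is smooth apart from one jump interior to the search interval, and regularity conditions on the kernel and the bandwidth. The proof combines Lindeberg's theorem with one uniform bound, obtained by applying the fundamental theorem of calculus to the exponential of the noise. It needs no discretisation, no expansion of high moments and no preliminary almost sure rate. It also removes their differentiability assumption on the density of the data, and relaxes their lower bound on the bandwidth $h$ to $nh^{2\beta+1}/\ln n\to\infty$.

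*Key words and phrases:* Asymptotic normality, boundary point, deconvolution, diagnostic function, exponential moment, jump location.

## 1. Introduction

We consider the problem of locating a jump of a density from observations that contain additive errors. An endpoint of the support at which the density does not vanish is such a jump, so the problem includes the estimation of boundaries and frontiers. See for example Hall and Simar (2002).

Minimax rates for the location of the jump were obtained by Neumann (1997) and, in a white noise model, by Goldenshluger, Tsybakov and Zeevi (2006). Bengs and Holzmann (2019) give limit laws for the related problem of kinks in regression. Delaigle and Gijbels (2006), referred to below as DG, estimate the jump by the point where a deconvolution kernel density estimator is steepest. Their main result, Theorem 3.1, states that this estimator is asymptotically normal when the error is ordinary smooth.

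The proof in DG, which is the only one we know of, goes through eight lemmas and two propositions, three of which are proved elsewhere. It expands moments of arbitrary even order, discretises the search interval, and uses the Borel–Cantelli lemma to obtain a preliminary almost sure rate. Our aim is to prove the whole theorem from two short lemmas. The first says that, on the scale of the bandwidth, the function being maximised is uniformly close to a multiple of the kernel, and likewise for second derivatives. This one bound both locates the maximiser and controls the remainder in its linearisation. The second lemma is a central limit theorem at a single point.

The ingredients are classical. Linearising the first order condition at a maximiser is the method of Parzen (1962) for the mode, and is also used by DG; see further Eddy (1980) and Müller (1992). Our calculations of means follow Stefanski and Carroll (1990) and DG, and pointwise normality of deconvolution estimators goes back to Fan (1991). Uniform bounds for such estimators are also known; see Bissantz, Dümbgen, Holzmann and Munk (2007) and Lounici and Nickl (2011). We derive the bound we need from the exponential moment estimate behind Bernstein's inequality and the one-dimensional Sobolev inequality. Controlling a random path by an integral in this way is an old device; compare Garsia, Rodemich and Rumsey (1970). The contribution here is the short argument that results, together with its weaker assumptions. None of the results just cited is used without proof.

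Section 2 recalls the estimator. Section 3 states the theorem and shows that it contains that of DG. Section 4 gives the proof.

## 2. The Estimation Method

We observe $Y_i=X_i+Z_i$, $i=1,\dots,n$. The $X_i$ have density $f_X$, the $Z_i$ have a known density $f_Z$, and all these variables are independent. The characteristic function $\varphi_Z$ of the error has no zeros. The error is ordinary smooth of order $\beta>0$, meaning that $|t|^\beta|\varphi_Z(t)|$ stays between two positive constants for large $|t|$. We do not require $f_Z$ to be symmetric.

Let $K$ be a real, continuous, symmetric and integrable kernel whose Fourier transform $\varphi_K$ has compact support, and let $h=h_n>0$ be a bandwidth. The deconvolution kernel of Carroll and Hall (1988) and Stefanski and Carroll (1990) is

$$
K_Z(u)=\frac1{2\pi}\int e^{-itu}\frac{\varphi_K(t)}{\varphi_Z(t/h)}\,dt. \tag{2.1}
$$

It is real, since $\varphi_Z(-t)=\overline{\varphi_Z(t)}$. The same formula without the factor $1/\varphi_Z(t/h)$ gives $K$. Hence $K$ and $K_Z$ are infinitely differentiable, and they and their derivatives are bounded and vanish at $\pm\infty$.

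Suppose that $f_X$ has a single discontinuity, at $\tau$, of size $d=f_X(\tau^+)-f_X(\tau^-)\ne0$, and that $A<\tau<B$ for known finite $A$ and $B$. The estimator $\hat\tau$ is any measurable maximiser over $[A,B]$ of $|\hat J|$, where $\hat J$ is the diagnostic function

$$
\hat J(x)=\frac1{nh}\sum_{i=1}^nK_Z'\Big(\frac{x-Y_i}h\Big). \tag{2.2}
$$

That $\tau$ is interior to $[A,B]$ is implicit in DG, who use $\hat J'(\hat\tau)=0$. It cannot be dropped, since otherwise $\hat\tau-\tau$ would have a fixed sign.

## 3. Asymptotic Distribution of the Estimator

Write $r_X=f_X-d\,1_{[\tau,\infty)}$ for the continuous part of $f_X$, and $R(g)=\int g^2$. Let $\mathcal C_l(D)$ be the class of $l$ times continuously differentiable functions on $D$, and $\mathcal D_l(D)$ the subclass whose derivatives of orders $0,\dots,l$ are bounded. The notation $a\asymp b$ means $a=O(b)$ and $b=O(a)$. We list the conditions of DG with their original labels.

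**Condition A.**

- (A1) $K$ is a symmetric kernel of even order $k\ge2$, with $|K(u)|<K(0)$ for $u\neq0$, $K''(0)<0$, and $\int|uK^{(j)}(u)|\,du<\infty$ for $0\le j\le3$.
- (A2) $r_X$ is Lipschitz, with constant $L$.
- (A3) The density $f_Y$ of the data is bounded and has a bounded derivative on $\mathbb R\setminus\{\tau\}$.
- (A4) $\|K_Z^{(j)}\|_\infty=O(h^{-\beta})$ and $R(K_Z^{(j)})\asymp h^{-2\beta}$ for $0\le j\le4$. Also $\int|u|K_Z''(u)^2\,du=O(h^{-2\beta})$ and $\int|K_Z''|=O(h^{-\beta})$.
- (A5) $h\to0$, and there are $\delta\in(0,1/2)$ and positive integers $p,q$ with $nh^{(2+2\delta+\beta)/(1+q)}\to\infty$ and $\sum_n n^{1+q-p}h^{-p(1+2\beta+4\delta)}<\infty$.

We do not use (A3), and we replace (A5) by

- (A5′) $h\to0$ and $nh^{2\beta+1}/\ln n\to\infty$.

**Theorem 3.1.** *In the setting of Section 2, assume (A1), (A2), (A4) and (A5′). Let $r_X\in\mathcal C_l(\mathbb R)\cap\mathcal D_3(\mathbb R\setminus\{\tau\})$ for some $l\geq 0$, put $k_2=\min(l,1)$, and suppose that $\int|u|^3|K''(u)|\,du<\infty$. If $h=o(n^{-1/(2\beta+2k_2+5)})$, then*

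$$
\sqrt{\frac n{hR(K_Z'')}}\left[\tau-\hat\tau-\frac{h^{k_2+2}D_\tau}{dK''(0)}\right]\xrightarrow{L}N\left(0;\frac{f_Y(\tau)}{d^2\{K''(0)\}^2}\right), \tag{3.1}
$$

*where, with $m=k_2+1$,*

$$
D_\tau=\frac{(-1)^m}{m!}\Big[r_X^{(m)}(\tau^+)+(-1)^mr_X^{(m)}(\tau^-)\Big]\int_{-\infty}^0u^mK''(u)\,du .
$$

Two observations show that this contains Theorem 3.1 of DG.

First, $f_X$ is bounded and is continuous except at $\tau$, and $Z_1$ has a density. By dominated convergence,

$$
f_Y(y)=\mathrm Ef_X(y-Z_1)\quad\text{is bounded and continuous on }\mathbb R. \tag{3.2}
$$

So $f_Y(\tau)$ equals the constant $B_\tau=\{f_Y(\tau^+)+f_Y(\tau^-)\}/2$ in their statement.

Second, (A5) implies (A5′). The terms of the series in (A5) tend to zero, so for large $n$ we have $nh^{2\beta+1}\ge nh^{2\beta+1+4\delta}\ge n^{(1+q)/p}$.

**Remark 1.** The theorem allows $D_\tau\ne0$ together with $nh^{2\beta+2k_2+3}\to\infty$, in which case the bias is of larger order than the standard deviation. The convergence of $h^2\hat J''$ near $\tau$, given by Lemma 5.8 of DG, is then not by itself enough for the final application of Slutsky's lemma. A rate is needed, and Lemma 4.1 supplies it.

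**Remark 2.** Removing (A3) enlarges the class of admissible errors. Indeed, $f_Y(y)=d\,P(Z_1\le y-\tau)+\mathrm Er_X(y-Z_1)$. Thus (A2) and (A3) force $f_Z$ to be essentially bounded, hence square integrable, and Plancherel's theorem gives $\beta>1/2$. Theorem 3.1 imposes no such restriction.

## 4. Proofs of the Results

The assumptions of Theorem 3.1 hold throughout, and $C$ denotes a constant that does not depend on $n$ or $u$. Put

$$
\kappa=dK''(0)\ne0,\qquad s=(nh^{2\beta+1})^{-1/2},\qquad \epsilon=h+s\sqrt{\ln n}.
$$

The bandwidth conditions give

$$
\epsilon\to0,\qquad \frac{\ln n}{nh}\to0,\qquad h\sqrt{\ln n}\to0,\qquad h^{m+1}=o(s). \tag{4.1}
$$

The first two statements follow from (A5′), and the last two from the upper bound on $h$.

We work with $M(u)=\hat J(\tau+hu)$ on the interval $U=\{u:\tau+hu\in[A,B]\}$. This interval has length $(B-A)/h=o(n)$ and contains $[-1,1]$ for large $n$. By (2.2),

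$$
M^{(j)}(u)=\frac1{nh}\sum_{i=1}^nK_Z^{(j+1)}\Big(u+\frac{\tau-Y_i}h\Big). \tag{4.2}
$$

We use Lindeberg's theorem in the following form (van der Vaart (1998, Proposition 2.27)). For each $n$, let $T_1,\dots,T_n$ be i.i.d. with $|T_i|\le c_n$, where the constants $c_n$ tend to zero. If $n\operatorname{Var}T_1\to\gamma\in[0,\infty)$, then $\sum_i(T_i-\mathrm ET_i)\xrightarrow{L}N(0;\gamma)$.

### 4.1. Auxiliary results

We first compute the mean of (4.2) for $j\le2$. Differentiate (2.1) and use Fubini's theorem. The factor $\mathrm Ee^{itZ_1/h}$ cancels the denominator $\varphi_Z(t/h)$, so that

$$
\mathrm EM^{(j)}(u)=\frac1h\,\mathrm EK^{(j+1)}\Big(u+\frac{\tau-X_1}h\Big)=\int K^{(j+1)}(v)f_X(\tau+hu-hv)\,dv .
$$

Since $f_X=d\,1_{[\tau,\infty)}+r_X$ and $\int K^{(j+1)}=0$, this becomes

$$
\mathrm EM^{(j)}(u)=dK^{(j)}(u)+\int K^{(j+1)}(v)\{r_X(\tau+hu-hv)-r_X(\tau+hu)\}\,dv. \tag{4.3}
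$$

**Lemma 4.1.** *For $j=0$ and $j=2$, we have $\sup_U|M^{(j)}-dK^{(j)}|=O_P(\epsilon)$.*

**Proof.** The integral in (4.3) is bounded in absolute value by $Lh\int|vK^{(j+1)}(v)|\,dv=O(h)$. It therefore suffices to show that $\sup_U|W^{(j)}|=O_P(\ln n)$ for $j=0,2$, where

$$
W=s^{-1}\sqrt{\ln n}\,(M-\mathrm EM).
$$

Fix $u$ and $j\le3$. By (4.2), $W^{(j)}(u)$ is a sum of $n$ i.i.d. variables $\zeta_i$, obtained by centring $\{\ln n/(nh)\}^{1/2}h^\beta K_Z^{(j+1)}(u+(\tau-Y_i)/h)$. By (A4) and (3.2),

$$
|\zeta_i|\le C\sqrt{\frac{\ln n}{nh}}\to0,\qquad n\mathrm E\zeta_1^2\le h^{2\beta}R(K_Z^{(j+1)})\,\|f_Y\|_\infty\ln n\le C\ln n .
$$

Now $e^x\le1+x+x^2$ for $|x|\le1$. Hence, for large $n$, all $u$ and all $j\le3$,

$$
\mathrm Ee^{2|W^{(j)}(u)|}\le(\mathrm Ee^{2\zeta_1})^n+(\mathrm Ee^{-2\zeta_1})^n\le2(1+4\mathrm E\zeta_1^2)^n\le2n^{4C}. \tag{4.4}
$$

For any continuously differentiable $w$, the function $e^{|w|}$ is Lipschitz on $U$. Its derivative is bounded almost everywhere by $|w'|e^{|w|}\le e^{2|w|}+e^{2|w'|}$. Integrating from $0$ gives

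$$
\sup_Ue^{|w|}\le e^{2|w(0)|}+\int_U\big(e^{2|w(u)|}+e^{2|w'(u)|}\big)\,du. \tag{4.5}
$$

Take $w=W$ or $w=W''$. By (4.4), the right side of (4.5) has expectation at most $2n^{4C}\{1+2(B-A)/h\}=o(n^{4C+1})$. Markov's inequality now gives $P\{\sup_U|w|>(4C+1)\ln n\}\to0$. ∎

**Lemma 4.2.** *Let $\sigma=\{R(K_Z'')/(nh)\}^{1/2}$, so that $\sigma\asymp s$ by (A4). Then*

$$
\frac{M'(0)-h^mD_\tau}\sigma\xrightarrow{L}N(0;f_Y(\tau)).
$$

**Proof.** Put $g(t)=r_X(\tau+t)+r_X(\tau-t)-2r_X(\tau)$. Since $K'(0)=0$ and $K''$ is even, (4.3) gives

$$
\mathrm EM'(0)=\int_0^\infty K''(v)g(hv)\,dv .
$$

The function $g$ has three bounded derivatives on $(0,\infty)$. Moreover $g(0^+)=0$, and $g'(0^+)=0$ when $m=2$. By Taylor's formula, uniformly in $t>0$,

$$
g(t)=\frac{t^m}{m!}\Big[r_X^{(m)}(\tau^+)+(-1)^mr_X^{(m)}(\tau^-)\Big]+O(t^{m+1}).
$$

We have $\int|v|^{m+1}|K''(v)|\,dv<\infty$ and $\int_0^\infty v^mK''(v)\,dv=(-1)^m\int_{-\infty}^0v^mK''(v)\,dv$. Therefore, by (4.1),

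$$
\mathrm EM'(0)=h^mD_\tau+O(h^{m+1})=h^mD_\tau+o(\sigma). \tag{4.6}
$$

Next, $M'(0)/\sigma=\sum_iT_i$ with $T_i=\{nhR(K_Z'')\}^{-1/2}K_Z''((\tau-Y_i)/h)$. By (A4), $|T_i|\le C(nh)^{-1/2}\to0$. Let $V_n$ have the probability density $(K_Z'')^2/R(K_Z'')$. Condition (A4) gives $\mathrm E|V_n|=O(1)$, so $hV_n\to0$ in probability. By (3.2) and (4.6),

$$
n\mathrm ET_1^2=\mathrm Ef_Y(\tau-hV_n)\to f_Y(\tau),\qquad n(\mathrm ET_1)^2=\frac{\{\mathrm EM'(0)\}^2}{n\sigma^2}=O(h^{2\beta+3})\to0 .
$$

Lindeberg's theorem and (4.6) give the result. ∎

### 4.2. Proof of Theorem 3.1

The point $\hat u=(\hat\tau-\tau)/h$ maximises $|M|$ on $U$. In particular $|M(\hat u)|\ge|M(0)|$, so Lemma 4.1 yields

$$
0\le K(0)-|K(\hat u)|\le2|d|^{-1}\sup_U|M-dK|=o_P(1).
$$

The function $|K|$ is continuous, vanishes at $\pm\infty$ and attains its maximum only at $0$. Hence $\hat u=o_P(1)$.

With probability tending to one, $\hat u$ is thus an interior extremum of $M$, and $M'(\hat u)=0$. On this event,

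$$
M'(0)=-\hat uH,\qquad\text{where } H=\int_0^1M''(t\hat u)\,dt. \tag{4.7}
$$

By Lemma 4.1 and the boundedness of $K'''$,

$$
|H-\kappa|\le O_P(\epsilon)+C|\hat u|. \tag{4.8}
$$

So $H\to\kappa\neq0$ in probability, and (4.7) and Lemma 4.2 give $\hat u=O_P(h^m+s)$. Since $h^m+s=O(\epsilon)$, (4.8) now gives $H-\kappa=O_P(\epsilon)$. Using (4.7) again,

$$
\frac{M'(0)+\kappa\hat u}\sigma=O_P\Big(\frac{\epsilon(h^m+s)}s\Big)=O_P\Big(\frac{h^{m+1}}s+h^m\sqrt{\ln n}+\epsilon\Big)=o_P(1),
$$

by (4.1). The left side of (3.1) therefore equals

$$
\frac{-\kappa\hat u-h^mD_\tau}{\kappa\sigma}=\frac{M'(0)-h^mD_\tau}{\kappa\sigma}+o_P(1),
$$

which converges in law to $N(0;f_Y(\tau)/\kappa^2)$ by Lemma 4.2. ∎
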